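# A SHORT PROOF OF THE ALMOST SURE REPRESENTATION OF BERAN'S ESTIMATOR IN FIXED DESIGN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Keilegom and Veraverbeke (1997) represented Beran's conditional Kaplan-Meier estimator as a weighted sum of independent terms, with almost sure remainder $O((nh_n)^{-3/4}(\log n)^{3/4})$. We give a short proof, in which the observations are inserted one at a time and the Azuma-Hoeffding inequality is applied twice. Under their design, kernel and smoothness conditions, at an interior design value and uniformly on a compact time interval ending before the end of the support, the remainder is $O(\log n/(nh_n)+h_n^3)$ whenever $h_n\to0$ and $\log n/(nh_n)\to0$. This contains their theorem, which also assumes $nh_n^5=O(\log n)$. Under their bootstrap bandwidth conditions the same argument gives their bootstrap representation and, for a smoother kernel and a positive limit variance, the strong consistency of the bootstrap.

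*Key words and phrases:* Asymptotic representation, Azuma-Hoeffding inequality, Beran's estimator, bootstrap, fixed design, right censoring.

## 1. Introduction

Let $0\le x_1\le\dots\le x_n\le1$ be fixed design points. To each $x_i$ belong a lifetime $Y_i\ge0$ with distribution function $F_{x_i}$ and a censoring time $C_i\ge0$ with distribution function $G_{x_i}$, all these variables being independent. One observes only
$$T_i=\min(Y_i,C_i)\quad\text{and}\quad\delta_i=I(Y_i\le C_i).$$
For the corresponding pair $(T_z,\delta_z)$ at a general $z\in[0,1]$, put $H_z(t)=P(T_z\le t)$ and $H_z^u(t)=P(T_z\le t,\delta_z=1)$. Thus
$$1-H_z=(1-F_z)(1-G_z),\qquad dH_z^u(t)=(1-G_z(t-))\,dF_z(t).$$
The problem is to estimate $F_x$ at a given $x\in(0,1)$.

The central result of Van Keilegom and Veraverbeke (1997), referred to below as VKV, is their Theorem 2.1, an almost sure linear representation of the estimator of Beran (1981). Its difficulty lies in one quadratic term, the integral of one empirical error with respect to another. VKV control this term through the local oscillations of the errors in time. We instead follow how it changes when one expected contribution is replaced by an actual observation. Up to a negligible square, that change is a martingale difference bounded by a constant times the weight of the observation times the current error. No oscillation estimate is then needed.

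Section 2 contains the complete proof of the representation. Sections 3 and 4 deduce the two bootstrap theorems of VKV. The Appendix shows that the restriction to $0<x<1$, which VKV use implicitly, cannot be removed.

## 2. The estimator and its almost sure representation

For a kernel $K$ and a bandwidth $h_n$, with $x_0=0$, the Gasser-Müller weights are
$$w_{ni}(x;h_n)=\frac1{c_n(x;h_n)}\int_{x_{i-1}}^{x_i}\frac1{h_n}K\Big(\frac{x-z}{h_n}\Big)dz,$$
where $c_n(x;h_n)$ makes them sum to one. Order the observations as $T_{(1)}\le\dots\le T_{(n)}$, with uncensored ones first in a tie. Let $\delta_{(i)}$ be the indicator attached to $T_{(i)}$, and let $W_i$ be the total weight of the first $i$ ordered observations. Beran's estimator is
$$F_{xh}(t)=1-I(t<T_{(n)})\prod_{T_{(i)}\le t}\Big(\frac{1-W_i}{1-W_{i-1}}\Big)^{\delta_{(i)}}.\tag{2.1}$$

Fix $T>0$ with $H_x(T)<1$. We use the following conditions.

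**(C1)** $x_n\to1$, and the largest and smallest spacings $x_i-x_{i-1}$ satisfy $\overline\Delta_n=O(n^{-1})$ and $\overline\Delta_n-\underline\Delta_n=o(n^{-1})$.

**(C2)** $K$ is a Lipschitz probability density with compact support and mean zero.

**(C3)** The first and second order partial derivatives of $H_z(t)$ and $H_z^u(t)$ exist and are continuous at all $(z,t)\in[0,1]\times[0,T]$.

These are the assumptions of VKV; our (C3) collects their (C3)–(C7). Distribution functions are defined on the whole line, so $H_z$ has no atom in $[0,T]$.

Write $F=F_x$, $H=H_x$, $U=H_x^u$, $\eta=1-H(T)$ and $\psi=(1-H)^{-2}$. The norm $\|\cdot\|$ is the supremum over $[0,T]$, and $M$ denotes a constant that may change from line to line. By continuity, $1-F=e^{-\Lambda}$ on $[0,T]$, where $\Lambda(t)=\int_0^t dU/(1-H)$. The influence function is
$$\begin{aligned}g_{tx}(y,\delta)=(1-F(t))\Big\{&\int_0^t\psi(s)\,[I(y\le s)-H(s)]\,dU(s)+\frac{I(y\le t,\delta=1)-U(t)}{1-H(t)}\\&-\int_0^t\psi(s)\,[I(y\le s,\delta=1)-U(s)]\,dH(s)\Big\}.\end{aligned}$$

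For the ordinary Kaplan-Meier estimator, Lo and Singh (1986) obtained a representation with remainder exponent $3/4$ by partitioning the time axis. González-Manteiga and Cadarso-Suárez (1994) treated the regression case, with an additional remainder term $h_n^2$. VKV removed that term. Their proof uses two nested partitions, a modulus of continuity theorem based on Bernstein's inequality, and an exponential bound of Singh (1975).

Sharper remainders for identically distributed data come from the theory of degenerate $U$-statistics; see Major and Rejtő (1988), Stute (1994) and Giné and Guillou (1999). Bladt and Henningsen (2026) carry Stute's method to a fixed design by coupling with an identically distributed array. They work on increasing intervals, and their bounds hold in probability and contain an $h_n^2$ term. Another classical route is through counting process martingales in continuous time (Gill (1980)).

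Our proof is closest to the $U$-statistic approach, and its two devices are known. The expansion in Lemma 2.1 goes back to Breslow and Crowley (1974). Viewing a degenerate $U$-statistic as a martingale in the sample index goes back to Hoeffding (1961), and Houdré and Reynaud-Bouret (2003) derive exponential bounds in this way. The point here is that, for the quadratic term at hand, an integration by parts bounds the martingale increments by the uniform error itself. This makes $U$-statistic inequalities, couplings and compensators unnecessary. It also allows arbitrary laws for the observations, so that the bootstrap is covered as well.

**THEOREM 2.1.** *Let $0<x<1$ and $H_x(T)<1$. Assume* (C1)–(C3), *$h_n\to0$ and $\log n/(nh_n)\to0$. Then the remainder in*
$$F_{xh}(t)-F_x(t)=\sum_{i=1}^nw_{ni}(x;h_n)\,g_{tx}(T_i,\delta_i)+r_n(t,x)$$
*satisfies*
$$\sup_{0\le t\le T}|r_n(t,x)|=O\Big(\frac{\log n}{nh_n}+h_n^3\Big)\quad a.s.$$
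*In particular, if $nh_n^5/\log n=O(1)$, the remainder is $O((nh_n)^{-3/4}(\log n)^{3/4})$ a.s.*

PROOF. Write $h=h_n$ and $w_i=w_{ni}(x;h)$. For $k=0,\dots,n$, consider the errors after $k$ observations have been inserted:
$$\begin{aligned}A_k(t)&=\sum_{i\le k}w_iI(T_i\le t)+\sum_{i>k}w_iP(T_i\le t)-H(t),\\B_k(t)&=\sum_{i\le k}w_iI(T_i\le t,\delta_i=1)+\sum_{i>k}w_iP(T_i\le t,\delta_i=1)-U(t).\end{aligned}$$
Thus $k=0$ gives the biases and $k=n$ the actual estimation errors. Put
$$d_k=\max(\|A_k\|,\|B_k\|),\qquad Q_k(t)=\int_0^t\psi A_k\,dB_k,$$
$$a=\Big(\log n\sum_iw_i^2\Big)^{1/2},\qquad\tau=\sum_{i,j}w_iw_jI(T_i=T_j\le T).$$
Lemma 2.1 below bounds the remainder by $M(d_n^2+\|Q_n\|+\tau)$ as soon as $d_n\le\eta/2$. Lemma 2.2 and the Borel-Cantelli lemma give
$$d_n^2+\|Q_n\|=O(a^2+d_0^2+\|Q_0\|)\quad\text{a.s.}\tag{2.2}$$
Almost surely there are no ties in $[0,T]$, so $\tau\le\sum w_i^2=O(a^2)$. It remains to estimate the three nonrandom terms on the right of (2.2).

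Let $V$ have density $K$. For large $n$ we have $c_n(x;h)=1$, and $(w_i)$ is the law of $x-hV$ rounded up to the next design point. Rounding moves a point by $O(n^{-1})$, and $EV=0$. Hence
$$\max_iw_i\le\frac M{nh},\qquad w_i=0\ \text{ if }|x_i-x|>Mh,\qquad\Big|\sum_iw_i(x_i-x)\Big|\le\frac Mn.\tag{2.3}$$
The first property gives $a^2=O(\log n/(nh))$. By the other two and Taylor's formula, any $f$ with a Lipschitz derivative near $x$ satisfies
$$\Big|\sum_iw_if(x_i)-f(x)\Big|\le M\big(n^{-1}|f'(x)|+h^2\operatorname{Lip}(f')\big).\tag{2.4}$$
Taking $f(z)=H_z(t)$ and $f(z)=H_z^u(t)$ yields $d_0=O(h^2+n^{-1})$. The mixed derivative of $H_z^u(t)$ is bounded, so $B_0=\sum w_i(H^u_{x_i}-H^u_x)$ has $t$-derivative $O(h)$ on $[0,T]$. Therefore $\|Q_0\|=O(hd_0)$, and (2.2) becomes
$$d_n^2+\|Q_n\|=O\Big(\frac{\log n}{nh}+h^3\Big)\quad\text{a.s.}\tag{2.5}$$
In particular $d_n\to0$ a.s., and the first assertion follows. If $nh^5=O(\log n)$, then $h^4=O(\log n/(nh))$, which gives the second. ∎

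The two lemmas hold for any nonrandom weights $w_i\ge0$ with sum one, and for independent pairs $(T_i,\delta_i)$ with arbitrary laws on $[0,\infty)\times\{0,1\}$. The functions $F,H,U$ remain as above, and all constants depend only on $\eta$.

**LEMMA 2.1.** *Let $\hat F$ be the estimator* (2.1) *with weights $w_i$. If $d_n\le\eta/2$, then*
$$\sup_{0\le t\le T}\Big|\hat F(t)-F(t)-\sum_iw_ig_{tx}(T_i,\delta_i)\Big|\le M(d_n^2+\|Q_n\|+\tau).$$

PROOF. Let $\hat H=H+A_n$ and $\hat U=U+B_n$ be the weighted empirical functions. On $[0,T]$ we have $1-\hat H\ge\eta/2$, so $T<T_{(n)}$. The interval $[W_{i-1},W_i]$ lies in $[\hat H(T_{(i)}-),\hat H(T_{(i)})]$. Replacing $u$ by $\hat H(T_{(i)})$ in each integral below therefore gives
$$\hat\Lambda(t):=-\log(1-\hat F(t))=\sum_{T_{(i)}\le t}\delta_{(i)}\int_{W_{i-1}}^{W_i}\frac{du}{1-u}=\int_0^t\frac{d\hat U}{1-\hat H}+O(\tau).$$
Substitute $(1-\hat H)^{-1}=(1-H)^{-1}+\psi A_n+O(d_n^2)$ and $d\hat U=dU+dB_n$. This yields
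$$\hat\Lambda-\Lambda=\ell+Q_n+O(d_n^2+\tau),\qquad\ell(t)=\int_0^t\psi A_n\,dU+\int_0^t\frac{dB_n}{1-H}.$$
Integration by parts in the last integral shows that $\|\ell\|=O(d_n)$ and that $(1-F(t))\ell(t)=\sum w_ig_{tx}(T_i,\delta_i)$. Finally,
$$\hat F-F=e^{-\Lambda}-e^{-\hat\Lambda}=(1-F)(\hat\Lambda-\Lambda)+O\big((\hat\Lambda-\Lambda)^2\big).$$
Since $d_n$, $\|Q_n\|$ and $\tau$ are bounded, the last term is $O(d_n^2+\|Q_n\|+\tau)$. ∎

For the second lemma we use the inequality of Hoeffding (1963) and Azuma (1967). It states that martingale differences with $|X_k|\le c_k$, for constants $c_k$, satisfy $P(|\sum X_k|>\lambda)\le2\exp(-\lambda^2/(2\sum c_k^2))$. In particular,
$$P\Big(\Big|\sum_kX_k\Big|>3\Big(\log n\sum_kc_k^2\Big)^{1/2}\Big)\le2n^{-9/2}.\tag{2.6}$$

**LEMMA 2.2.** *Let $n\ge3$ and $\varepsilon=d_0+4a$. With probability at least $1-Mn^{-2}$,*
$$d_n\le\varepsilon\quad\text{and}\quad\|Q_n\|\le\|Q_0\|+M\varepsilon^2.$$

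PROOF. Choose $0=t_0\le\dots\le t_n=T$ so that $H$, and hence $U$, increases by at most $1/n$ between neighbouring points. Note that $1/n\le a$, because $\sum w_i^2\ge1/n$.

The increments $\alpha_k=A_k-A_{k-1}$ and $\beta_k=B_k-B_{k-1}$ depend only on $(T_k,\delta_k)$. They have mean zero, supremum at most $w_k$, and total variation at most $2w_k$. By (2.6), outside an event of probability $O(n^{-5/2})$, all the numbers $|A_k(t_j)-A_0(t_j)|$ and $|B_k(t_j)-B_0(t_j)|$ are at most $3a$. As $A_k+H$ and $B_k+U$ are nondecreasing, we then have
$$d_k\le d_0+3a+1/n\le\varepsilon\qquad\text{for all }k.\tag{2.7}$$

Next, by bilinearity,
$$Q_k(t)-Q_{k-1}(t)=X_k(t)+\int_0^t\psi\alpha_k\,d\beta_k,\qquad X_k(t)=\int_0^t\psi A_{k-1}\,d\beta_k+\int_0^t\psi\alpha_k\,dB_{k-1}.$$
The integral of $\psi\alpha_k\,d\beta_k$ is at most $2\eta^{-2}w_k^2$ in absolute value. The term $X_k(t)$ is linear in $(\alpha_k,\beta_k)$, so it has mean zero given the first $k-1$ observations. Moreover,
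$$|X_k(t)|\le6\eta^{-2}w_kd_{k-1}.\tag{2.8}$$
Indeed, its first integral is bounded by $2\eta^{-2}w_kd_{k-1}$. Its second is $w_k$ times the difference between $\int_{[T_k,t]}\psi\,dB_{k-1}$ and the conditional mean of this quantity. Since $\psi$ is continuous and nondecreasing, integration by parts gives $|\int_{[y,t]}\psi\,dB_{k-1}|\le2\eta^{-2}d_{k-1}$ for every $y$. This proves (2.8).

For each $j$, apply (2.6) to the martingale differences $X_k(t_j)I(d_{k-1}\le\varepsilon)$, with $c_k=6\eta^{-2}\varepsilon w_k$. Under (2.7) all the indicators equal one. So, outside a further event of probability $O(n^{-7/2})$,
$$\max_j|Q_n(t_j)-Q_0(t_j)|\le18\eta^{-2}\varepsilon a+2\eta^{-2}\sum_kw_k^2\le M\varepsilon^2.$$
Finally, $B_n+U$ is nondecreasing, so $|dB_n|\le dB_n+2\,dU$. The variation of $B_n$ on $(t_{j-1},t_j]$ is thus at most $2\varepsilon+2/n\le4\varepsilon$. Hence $Q_n$ changes by at most $4\eta^{-2}\varepsilon^2$ between grid points. ∎

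## 3. The bootstrap representation

We use the resampling scheme of VKV, with a pilot bandwidth $g_n$. Given the data, draw independent pairs $(T_i^*,\delta_i^*)$, the $i$-th of which equals $(T_j,\delta_j)$ with probability $w_{nj}(x_i;g_n)$. Let $F^*_{xhg}$ be (2.1) computed from these pairs with the weights $w_{ni}(x;h_n)$. Let $F_{xg}$ be (2.1) for the original data with bandwidth $g_n$. Probability and expectation given the data are written $P^*$ and $E^*$. The bandwidth conditions of VKV are as follows.

**(C4)** $h_n=cn^{-1/5}$ for some $c>0$, $g_n\to0$, $ng_n^5/\log n\to\infty$ and $ng_n^4h_n/\log n=O(1)$.

The next result contains their Theorem 4.1.

**THEOREM 3.1.** *Let $0<x<1$ and $H_x(T)<1$, and assume* (C1)–(C4). *Then*
$$F^*_{xhg}(t)-F_{xg}(t)=\sum_iw_{ni}(x;h_n)g_{tx}(T_i^*,\delta_i^*)-\sum_iw_{ni}(x;g_n)g_{tx}(T_i,\delta_i)+r_n^*(t,x),$$
*where, almost surely,*
$$\sup_{0\le t\le T}|r_n^*(t,x)|=O_{P^*}\Big(\frac{\log n}{nh_n}+g_n^3\Big)=O_{P^*}\big((nh_n)^{-3/4}(\log n)^{3/4}\big).$$

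PROOF. Write $g=g_n$; by (C4), $h=o(g)$. Define
$$v_j=\sum_iw_i\,w_{nj}(x_i;g).$$
The derivation of (2.3) is uniform over a neighbourhood of $x$. Consequently the $v_j$, which sum to one, satisfy (2.3) with $g$ in place of $h$. The proof of (2.5) used no other property of the weights, so (2.5) holds for the $v_j$, again with $g$ in place of $h$.

Now form the quantities of Section 2 under $P^*$, from the bootstrap pairs and the weights $w_i$, keeping the same $H$ and $U$. Mark them with a star. Then
$$A_0^*(t)=\sum_jv_jI(T_j\le t)-H(t),$$
which is $A_n$ for the original data and the weights $v_j$. The same holds for $B_0^*$. Therefore $(d_0^*)^2+\|Q_0^*\|=O(\log n/(ng)+g^3)$ a.s. By Lemma 2.2,
$$(d_n^*)^2+\|Q_n^*\|=O_{P^*}\Big(\frac{\log n}{nh}+g^3\Big)\quad\text{a.s.}$$
The original data have no ties in $[0,T]$, so $E^*\tau^*\le\sum w_i^2+\sum v_j^2=O(1/(nh))$. Lemma 2.1 now gives, uniformly on $[0,T]$,
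$$F^*_{xhg}(t)-F(t)=\sum_iw_ig_{tx}(T_i^*,\delta_i^*)+O_{P^*}\Big(\frac{\log n}{nh}+g^3\Big)\quad\text{a.s.}$$
Subtract the representation of $F_{xg}-F$ from Theorem 2.1. The second form of the bound follows because (C4) gives $g^4=O(\log n/(nh))$. ∎

## 4. Consistency of the bootstrap distribution

We finally recover Theorem 5.1 of VKV. The extra condition on $K$ below follows from their (C2′). The variance condition says that their limit variance $s_x^2(t)$ is positive, which their proof also requires.

**THEOREM 4.1.** *In addition to the assumptions of Theorem 3.1, let $K$ have a Lipschitz derivative. Fix $t\in[0,T]$ with $\operatorname{Var}g_{tx}(T_x,\delta_x)>0$. Then, almost surely,*
$$\sup_y\Big|P^*\big((nh_n)^{1/2}(F^*_{xhg}(t)-F_{xg}(t))\le y\big)-P\big((nh_n)^{1/2}(F_{xh}(t)-F_x(t))\le y\big)\Big|\to0.$$

PROOF. Put $\Gamma_i=g_{tx}(T_i,\delta_i)$ and $\Gamma_i^*=g_{tx}(T_i^*,\delta_i^*)$; these variables are uniformly bounded. Let
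$$\gamma(z)=Eg_{tx}(T_z,\delta_z),\qquad\kappa(z)=Eg_{tx}^2(T_z,\delta_z).$$
By (C3), $\gamma$ is twice continuously differentiable, and $\gamma(x)=0$. The function $\kappa$ is continuous, because $g_{tx}(y,\delta)$ is constant for $y>T$ and the measures $dH_z$, $dH_z^u$ on $[0,T]$ are continuous in $z$ in total variation.

By (C1) and (2.3), only $O(nh)$ weights are nonzero. Hence $\sigma=(\sum w_i^2)^{1/2}$ has exact order $(nh)^{-1/2}$, which is also the order of $h^2$. Both remainders are therefore negligible relative to $\sigma$, and $\max w_i=o(\sigma)$. With $m=\sum w_i\gamma(x_i)$, Lindeberg's theorem gives
$$(F_{xh}(t)-F_x(t)-m)/\sigma\xrightarrow{d}N(0,\kappa(x)).$$
By Pólya's theorem it suffices to obtain, almost surely, the same limit under $P^*$ for $(F^*_{xhg}(t)-F_{xg}(t)-m)/\sigma$. Lindeberg's theorem applies again once we have checked the variance and the mean.

For $p=1,2$ we have $E^*(\Gamma_i^*)^p=\sum_jw_{nj}(x_i;g)\Gamma_j^p$. By (2.6) and continuity, these moments tend a.s. to $0$ and $\kappa(x)$ respectively, uniformly over the $i$ with $w_i>0$. This settles the variance.

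Write $Df=\sum_iw_if(x_i)-f(x)$ and $f_j(z)=w_{nj}(z;g)$. The bootstrap mean of the linear term in Theorem 3.1 is
$$m^*=\sum_j(Df_j)\,\Gamma_j.$$
Near $x$ we have $f_j'=O(1/(ng^2))$ and $\operatorname{Lip}(f_j')=O(1/(ng^3))$. So (2.4) gives $Df_j=O(h^2/(ng^3))$, and $Df_j$ vanishes for all but $O(ng)$ indices. By (2.6),
$$m^*-Em^*=O\Big(h^2\Big(\frac{\log n}{ng^5}\Big)^{1/2}\Big)=o(h^2)\quad\text{a.s.}$$
Let $\gamma_g(z)=E\gamma(z-gV)$. The rounding description of the weights gives $\sum_jf_j(z)\gamma(x_j)=\gamma_g(z)+O(n^{-1})$ uniformly near $x$. Hence
$$Em^*-m=D(\gamma_g-\gamma)+O(n^{-1}).$$
This is $o(h^2)$ by (2.4), since $\gamma_g''\to\gamma''$ uniformly near $x$. Thus $m^*-m=o(\sigma)$ a.s., as required. ∎

## Appendix

VKV introduce $x$ as a point of $[0,1]$, but work throughout with $c_n(x;h_n)=1$ for large $n$, which requires $0<x<1$. The following example shows that their rate can fail at an endpoint.

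Take $x=0$, $x_i=i/n$, $h=n^{-1/5}$, $T=2$ and $p_z=(1+z)/4$. Let $C_z$ fall in $(0,1)$ with probability $p_z$, and let $Y_z$ fall in $(1,2)$ with probability $p_z$. On these intervals let each have a fixed smooth, compactly supported conditional density, and put the remaining mass beyond $3$. Conditions (C1) and (C3) hold, and $K$ may be any kernel satisfying (C2).

Almost surely, for large $n$, the product (2.1) telescopes to $F_{xh}(2)=\hat U(2)/(1-\hat H(1))$. Evaluating the linear term gives the identity
$$r_n(2,0)=\frac{(F_{xh}(2)-F(2))\,(\hat H(1)-H(1))}{1-H(1)}.$$
By (2.6), up to almost sure errors $O((\log n/(nh))^{1/2})=o(h)$, the two factors in the numerator are
$$\frac{\sum_iw_i(1-p_{x_i})x_i}{4\sum_iw_i(1-p_{x_i})}\qquad\text{and}\qquad\frac14\sum_iw_ix_i.$$
Both have exact order $h$. So $r_n(2,0)$ has exact order $n^{-2/5}$, whereas $(nh)^{-3/4}(\log n)^{3/4}=n^{-3/5}(\log n)^{3/4}$. The choice $p_z=(2-z)/4$ gives the same conclusion at $x=1$.
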